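# Over-parameterization alone makes odd-degree polynomial systems tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized non-linear systems are believed to be easy to solve because their tangent kernel degenerates only on a set of large codimension. This belief has been justified for particular architectures and for random systems. We show that for real polynomial equations of fixed odd degree it is true in the worst case.

Suppose the singular set of the top-degree part of a system of $n$ equations has codimension at least $\mathrm{poly}(n)$. Then the system has a solution for every right-hand side, and one can compute an initialization from which gradient descent converges to a solution at an absolute exponential rate. The running time is polynomial in the input size and in the logarithm of a condition number.

The main step needs no non-degeneracy assumption. For *any* $n$ odd polynomials of fixed degree in $\mathrm{poly}(n)$ unknowns, we find a unit vector with residual at most $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. For cubics, $O(n^2\log^2 n)$ unknowns suffice, and the algorithm is gradient descent from a random point after linear preconditioning. In contrast, the cubic problem with $n+n^{1-\theta}$ unknowns is PPAD-hard, and a single quartic equation is NP-hard even when the codimension is maximal.

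## 1 Introduction

Fitting a model with $m$ parameters to $n$ data points amounts to solving a system of equations
$$F(w)=y,\qquad F:\mathbb R^m\to\mathbb R^n. \tag{1}$$
Liu, Zhu and Belkin [19] proposed a general explanation of why this should be easy when $m$ is much larger than $n$. They first observe that the tangent kernel $K(w)=DF(w)DF(w)^T$ should be singular only on a set of codimension $m-n+1$. Away from that set the square loss satisfies the PL$^*$ condition. They then show that PL$^*$ in a large enough ball forces gradient descent (GD) to converge to a solution.

Between these two statements there is a gap: a small singular set does not tell us where to find a suitable ball. For wide neural networks, [19] finds it around a random initialization by using the structure of the network. The explanation itself, however, mentions no architecture. It suggests the following question.

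> *Is an arbitrary non-linear system easy to solve once its singular set has large codimension?*

The codimension is the appropriate measure here. The number of unknowns can be inflated by adding variables that do nothing, while the codimension cannot. We answer the question for polynomial systems of fixed degree, and the answer depends on parity.

**Every sufficiently over-parameterized odd system is tractable.** Call $F$ *odd* if $F(-w)=-F(w)$. By the Borsuk–Ulam theorem, an odd system has a zero on the unit sphere whenever $m>n$. That theorem offers no efficient way to find the zero. In Section 3 we give a polynomial-time algorithm for all odd systems of degree at most $p$ with $m\ge(2n)^{C_p}$. The coefficients are arbitrary, and the number of unknowns does not depend on the desired accuracy.

**Large codimension $\Rightarrow$ a computable PL$^*$ ball.** In Section 4 we treat Eq. (1) for equations of odd degree, with arbitrary lower-order terms and arbitrary $y$. If the singular set of the top-degree part has codimension at least $(2n)^{C_p}$, we compute a starting point and a weighting of the equations. The tangent kernel then has its spectrum in $[1/4,9/4]$ along the entire path of GD.

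This does not follow from an absence of spurious local minima. For example, the top-degree part of $F(w)=w_1\|w\|^2-3w_1+3$ is singular only at the origin. Yet $F^2$ has a strict local minimum of value $1$ at $(1,0,\dots,0)$, in every dimension.

**Every cubic system can be preconditioned to satisfy PL$^*$.** The exponent $C_p$ is large. For cubics we obtain a much better bound by a different method (Section 5). With $m=O(n^2\log^2n)$, linear changes of the unknowns and of the equations, together with an arbitrarily small slack, make *any* cubic system uniformly conditioned in a large ball around a Gaussian point. This is the property that [19] establishes for wide networks.

**The hypotheses cannot be dropped.** In Section 6 we show that cubic systems remain PPAD-hard with $n^{1-\theta}$ extra unknowns, or with codimension $n^{1-\theta}$, for every $\theta>0$. Thus, unless PPAD is tractable, the codimension at which cubic systems become easy lies between $n^{1-o(1)}$ and $n^{2+o(1)}$. In degree four the problem is NP-hard however large the codimension.

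### 1.1 Related work

Convergence of GD under a PL inequality goes back to Polyak [24]. The version we use, with a bound on the path length, is essentially that of Oymak and Soltanolkotabi [23]. For wide networks the inequality is verified at a random initialization [12, 15, 19]. The device of starting from a large multiple of a zero of a homogeneous model is taken from lazy training [7]. There the zero is supplied by the architecture, whereas here finding it is the main difficulty.

The closest algorithmic result we know is due to Montanari and Subag [21]. They find a real zero of $n=m-O(\sqrt{m\log m})$ forms with independent *Gaussian* coefficients. For arbitrary odd systems one can restrict to $n+1$ unknowns and use general real algebraic algorithms [25], which take time exponential in $n$. Quadratic systems are tractable when $n$ is fixed [2]. Over small finite fields, very underdetermined systems have efficient algorithms [8, 16]. We know of no earlier worst-case polynomial-time algorithm for real odd systems with polynomially many unknowns.

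Our algebraic argument follows the diagonalization strategy of Brauer [5] and Birch [3], and the codimension of the singular set is a real version of the invariant in [4]. Birch's induction requires far more than polynomially many variables. Lampert, Snowden and Ziegler [17] recently proved that polynomially many suffice for a rational zero to exist. Their proof uses strength decompositions and the circle method, and does not provide an efficient algorithm.

As a tool, we compute subspaces on which given polynomials are rotation invariant. The existence of such subspaces was conjectured by Gromov and Milman [20] and proved topologically by Dol'nikov and Karasev [11]. We borrow the idea of averaging over rotations from these works.

The preconditioner of Section 5 belongs to the family of Forster transforms and tensor scaling methods [6, 14]. It is motivated by the fact that tensors with small flattenings define nearly Gaussian polynomials [9, 22].

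## 2 Notation and preliminaries

A *form* is a homogeneous polynomial. Its norm is the Frobenius norm of its symmetric coefficient tensor. For a polynomial, or a tuple $F$ of polynomials, $\|F\|^2$ is the sum of the squared norms of all homogeneous components. This norm is rotation invariant and does not increase on restriction to a subspace.

There is a constant $\Lambda=\Lambda(p)\ge1$ such that, if $F$ has degree at most $p$, then $F$, $DF$ and $D^2F$ have operator norm at most $\Lambda\|F\|$ on the ball $B(0,2)$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $\sigma_{\min}(DF)=\lambda_{\min}(K)^{1/2}$.

The degree bound $p$ is fixed, and polynomials are given by their coefficients. Algorithms use real arithmetic with comparisons and square roots at unit cost, as in [21]. They may also draw standard Gaussian numbers. All probabilities refer to these draws and never to the input.

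If $\sigma_{\min}(D\Phi)\ge a$, the loss $\mathcal L=\frac12\|\Phi\|^2$ satisfies the PL$^*$ condition $\frac12\|\nabla\mathcal L\|^2\ge a^2\mathcal L$. We use the following standard consequence.

**Lemma 1 (PL$^*$ in a ball $\Rightarrow$ convergence).** *Let $\Phi$ be a $C^2$ map. Suppose that $\sigma_{\min}(D\Phi)\ge a$ and $\|\nabla^2\mathcal L\|_2\le\beta$ on $B(u_0,R)$, where $R>2\|\Phi(u_0)\|/a$. Then GD from $u_0$ with step size $1/\beta$ stays in this ball and converges to a zero of $\Phi$, with $\mathcal L(u_t)\le(1-a^2/\beta)^t\mathcal L(u_0)$.*

*Proof.* Let $u=u_t-h\nabla\mathcal L(u_t)$ with $0\le h\le1/\beta$, and suppose the segment $[u_t,u]$ lies in the ball. Smoothness gives
$$\|\Phi(u_t)\|^2-\|\Phi(u)\|^2\ge h\|\nabla\mathcal L(u_t)\|^2\ge a\|\Phi(u_t)\|\,\|u-u_t\|.$$
Hence $\|u-u_t\|\le\frac2a(\|\Phi(u_t)\|-\|\Phi(u)\|)$. The polygonal path therefore has length at most $2\|\Phi(u_0)\|/a<R$, and it never reaches the boundary. The first inequality with $h=1/\beta$ gives the rate. ∎

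## 3 Polynomial over-parameterization makes every odd system tractable

**Theorem 1 (Over-parameterization $\Rightarrow$ polynomial time).** *For every $p$ there are a constant $C_p$ and an algorithm with the following property. Let $F:\mathbb R^m\to\mathbb R^n$ be any odd polynomial map of degree at most $p$, with $\|F\|\le1$ and*
$$m\ge(2n)^{C_p}.$$
*Given $F$ and $\epsilon\in(0,1/2)$, the algorithm returns a unit vector $z$ with $\|F(z)\|\le\epsilon$. Its expected running time is polynomial in $m$ and $\log(1/\epsilon)$.*

The model case is an additive system $F(w)=\sum_j w_j^pa_j$ with $a_j\in\mathbb R^n$. A linear dependence among the $a_j$ gives a zero after taking $p$-th roots. For a general system one would like to pass to blocks of unknowns that do not interact. However, an interaction of even degree in a block may be positive definite, and then it cannot be made to vanish. We will instead make all interactions depend only on the norms of the blocks.

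**Definition 1.** A polynomial on a Euclidean space is *radial* if it is a polynomial in $\|x\|^2$. A polynomial on an orthogonal sum $V_1\oplus\dots\oplus V_B$ is *block-radial* if it is a polynomial in $\|x_1\|^2,\dots,\|x_B\|^2$, where $x_j\in V_j$.

Both properties are preserved when the space, or each block, is replaced by a subspace.

**Proposition 1.** *For every $d\ge0$ there is an integer $c_d$ such that the following tasks can be performed in expected polynomial time, for every $N\ge2$.*

- *$(R_d)$ Given at most $N$ polynomials of degree at most $d$ on a space of dimension at least $N^{c_d}$, find an $N$-dimensional subspace on which all are radial.*
- *$(M_d)$ Given at most $N$ polynomials of degree at most $d$ on an orthogonal sum of at most $N$ spaces $E_j$, each of dimension at least $N^{c_d}$, find $N$-dimensional subspaces $V_j\subset E_j$ such that all are block-radial on $\bigoplus_jV_j$.*

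Two operations in the proof, finding a convex combination and extracting $d$-th roots, can only be carried out to finite accuracy. We first treat them as exact. Appendix A shows that the conclusions then hold up to an error of relative norm $\zeta$, at a cost polynomial in $\log(1/\zeta)$. This is the precise meaning of the proposition.

**Proof of Proposition 1.** We use induction on $d$, with $c_0=1$. Let $d\ge1$ and write $c=c_{d-1}$.

**Step 1. Decoupling the blocks.** We first solve an intermediate task, for an integer $e=O(d^2c^2)$.

- *$(D_d)$ In the setting of $(M_d)$, with $\dim E_j\ge N^e$, find $N$-dimensional $V_j\subset E_j$ such that $f(x_1+\dots+x_B)-\sum_jf(x_j)$ is block-radial for each given $f$.*

Put
$$N_1=N^{d+2},\qquad \ell=N_1^{c},\qquad N_2=(N\ell)^{3d},$$
and define $e$ by $N^e=N_2^c$. We choose $\ell$-dimensional subspaces $U_j\subset E_j$ in order, starting with an arbitrary $U_1$. For $x'\in U_1\oplus\dots\oplus U_{j-1}$ and $x_j\in E_j$, expand in the monomials of $x'$:
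$$f(x'+x_j)-f(x')-f(x_j)+f(0)=\sum_{\alpha\neq0}(x')^\alpha f_{j,\alpha}(x_j). \tag{2}$$
Each coefficient $f_{j,\alpha}$ vanishes at $0$ and has degree at most $d-|\alpha|\le d-1$. Over all $f$ there are at most $N(N\ell+1)^d\le N_2$ coefficients. Apply $(R_{d-1})$ with parameter $N_2$ to make them all radial, and let $U_j$ be an $\ell$-dimensional subspace of the result.

For $x_j\in U_j$, the right side of Eq. (2) now equals $\sum_{1\le a\le d/2}\|x_j\|^{2a}g_{j,a}(x')$, where $\deg g_{j,a}\le d-2a$. Summing over $j$ gives, on $\bigoplus_jU_j$,
$$f\Big(\sum_jx_j\Big)=\sum_jf(x_j)-(B-1)f(0)+\sum_{j\ge2}\sum_a\|x_j\|^{2a}\,g_{j,a}(x_1+\dots+x_{j-1}). \tag{3}$$

The essential point is that the number of polynomials $g_{j,a}$, over all $f$, is at most $N^2d\le N_1$. It *does not depend on $\ell$*. We may therefore apply $(M_{d-1})$, with parameter $N_1$, to all of them at once on $\bigoplus_jU_j$. This makes the last sum in Eq. (3) block-radial. Keeping $N$ dimensions in each block completes $(D_d)$.

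**Step 2. Averaging the blocks.** We now solve $(R_d)$. Put
$$q=N^{d+1},\qquad\Delta=(N^2+1)^d,\qquad B=(8\Delta(q+1))^2=N^{O(d)}.$$
First use $(R_{d-1})$ to make the terms of degree less than $d$ radial on a subspace of dimension $B^{e+1}$. It remains to handle the tuple $f$ of components of degree $d$.

Split the subspace into $B$ orthogonal blocks of dimension $B^e$, apply $(D_d)$ with parameter $B$, and keep $N$ dimensions in each block. We obtain spaces $V_1,\dots,V_B$ on which
$$f\Big(\sum_jx_j\Big)=\sum_jf(x_j)+P(\|x_1\|^2,\dots,\|x_B\|^2).$$

Draw independent, uniformly random isometries $\Theta_j:\mathbb R^N\to V_j$, and let $h_j=f\circ\Theta_j$. The mean $\bar h_j=\mathbb Eh_j$ is the average of $h_j$ over the orthogonal group. It is therefore radial, and it is computed by projecting $h_j$ onto the radial forms. The vectors $a_j=h_j-\bar h_j$ are independent and centered, and they lie in a space of dimension at most $q$.

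We claim that $0$ lies in the convex hull of $a_1,\dots,a_B$ with probability at least $1/2$. Granting this, repeat the draw until it happens, and find $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_ja_j=0$. Set $t_j=\lambda_j^{1/d}$ and $Ux=\sum_jt_j\Theta_jx$. Since the blocks are orthogonal, $U$ is a non-zero multiple of an isometry. Moreover,
$$f(Ux)=\sum_j\lambda_j\bar h_j(x)+P(t_1^2\|x\|^2,\dots,t_B^2\|x\|^2). \tag{4}$$
Thus $f$ is radial on the image of $U$, and $(R_d)$ holds with an exponent $e'=O(dec)$.

The claim is a randomized form of the colorful Carathéodory theorem [1], and we prove it by sample compression [18]. Fix a vector $v$ and let $Z=\langle v,a_j\rangle$. Then $Z$ is a polynomial of degree at most $d$ in the entries of a Haar orthogonal matrix. These functions form a translation-invariant space of dimension at most $\Delta$. By invariance, the sum of the squares of an orthonormal basis is constant, equal to the dimension. Hence
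$$\|Z\|_\infty^2\le\Delta\,\mathbb EZ^2\le\Delta\|Z\|_\infty\,\mathbb E|Z|.$$
Since $\mathbb EZ=0$, we also have $\mathbb E|Z|\le2\|Z\|_\infty\mathbb P(Z\le0)$. Therefore $\mathbb P(Z\le0)\ge1/(2\Delta)$, which is also true when $Z\equiv0$.

Suppose $0$ is not in the convex hull, and let $v$ be the point of the hull nearest to $0$. Then $\langle v,a_j\rangle>0$ for all $j$. By Carathéodory's theorem, $v$ lies in the hull of some $q+1$ of the vectors, and it is the nearest point of that smaller hull. So it is determined by those vectors, and the others are independent of them. Using $\log B\le\sqrt B$, a union bound shows that the probability of failure is at most
$$B^{q+1}\Big(1-\frac1{2\Delta}\Big)^{B-q-1}\le\exp\Big((q+1)\sqrt B-\frac B{4\Delta}\Big)=e^{-8\Delta(q+1)^2}<\frac12.$$

**Step 3. Closing the induction.** To solve $(M_d)$, apply $(D_d)$ with parameter $N^{e'}$. Then apply $(R_d)$ separately in each block to the restrictions $f(x_j)$. We may take $c_d=ee'=O(d^5c_{d-1}^5)$.

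Each task makes polynomially many calls to earlier tasks, and the depth of the recursion depends only on $d$. The expected running time is therefore polynomial. ∎

**Proof of Theorem 1.** Apply $(R_p)$ with $N=2n$, and put $C_p=c_p$. On the resulting subspace, $F$ is within $\epsilon/\Lambda$ of a radial tuple. A radial tuple is even and $F$ is odd, so the restriction of $F$ has norm at most $\epsilon/\Lambda$. Return any unit vector in the subspace. ∎

## 4 Large codimension of the singular set yields a computable PL$^*$ ball

We now consider Eq. (1), where $F_i$ is any polynomial of odd degree $p_i\le p$. Its lower-order terms may have either parity. Let $G_i$ be the homogeneous component of $F_i$ of degree $p_i$, and define
$$\mathcal S_{sing}=\{0\}\cup\{w:\operatorname{rank}DG(w)<n\}.$$
For a homogeneous system this is the singular set of [19], with the origin included. It is a closed semialgebraic cone. Such a cone has codimension at least $k$ exactly when almost every $k$-dimensional subspace meets it only at the origin. This leads to a quantitative version of the codimension.

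**Definition 2 (Condition number).** For a subspace $E$, let $\sigma(E)$ be the minimum of $\sigma_{\min}(DG(z))$ over unit vectors $z\in E$. Here $DG$ is the full $n\times m$ differential. Let $\kappa_k$ be the smallest $\kappa\ge1$ such that a uniformly random $k$-dimensional subspace satisfies $\sigma(E)\ge\|F\|/\kappa$ with probability at least $1/2$.

If $\mathcal S_{sing}$ has codimension at least $k$, then $\sigma(E)>0$ almost surely, so $\kappa_k$ is finite.

**Theorem 2 (Large codimension $\Rightarrow$ existence of solutions + fast convergence).** *Let $\|F\|=1$, and suppose $\mathcal S_{sing}$ has codimension at least $k=(2n)^{C_p}$. Then the following hold for every $y\in\mathbb R^n$.*

*(a) The system $F(w)=y$ has a solution.*

*(b) In expected time polynomial in $m$ and $\log\kappa_k$, one can compute a point $w_0$ and an invertible $n\times n$ matrix $W$ with the following properties. GD on $\mathcal L(w)=\frac12\|W(F(w)-y)\|^2$, started at $w_0$ with step size $1/3$, converges to a solution, and*
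$$\mathcal L(w_t)\le(11/12)^t\,\mathcal L(w_0).$$
*The tangent kernel of $WF$ has its spectrum in $[1/4,9/4]$ on a ball containing the whole path.*

*The algorithm need not know $\kappa_k$, and the direction of $w_0$ does not depend on $y$.*

*Proof.* **Step 1. A well-conditioned approximate zero of $G$.** In round $j=1,2,\dots$, draw a new random $k$-dimensional subspace $E$. Use Theorem 1 to find a unit vector $z\in E$ with $\|G(z)\|\le2^{-j-1}$. If $DG(z)$ has rank $n$, compute by Gram–Schmidt a matrix $W_0$ such that $W_0DG(z)$ has orthonormal rows. Put $\sigma=1/\|W_0\|_F$, so that
$$\sigma_{\min}(DG(z))/\sqrt n\le\sigma\le\sigma_{\min}(DG(z))\le\Lambda.$$
Stop as soon as
$$\|G(z)\|\le\sigma^2/(64\Lambda).$$
Once $2^j\ge64\Lambda n\kappa_k^2$, each round stops with probability at least $1/2$. This gives the claimed running time.

**Step 2. Rescaling.** Put
$$s=64\Lambda^2(1+\|y\|)/\sigma^2,\qquad D_s=\operatorname{diag}(s^{p_1},\dots,s^{p_n}),\qquad\Phi(u)=D_s^{-1}(F(su)-y).$$
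Every lower-order term is divided by at least $s$, so
$$\|\Phi-G\|\le(1+\|y\|)/s=\sigma^2/(64\Lambda^2).$$
Let $\Psi=W_0\Phi$ and $R=\sigma/(4\Lambda)\le1/4$. For $u\in B(z,R)$,
$$\|D\Psi(u)-W_0DG(z)\|_2\le\frac1\sigma\Big(\Lambda R+\frac{\sigma^2}{64\Lambda}\Big)\le\frac12.$$
Thus the singular values of $D\Psi$ lie in $[1/2,3/2]$ on this ball.

Next, $\|\Psi(z)\|\le\sigma/(32\Lambda)=R/8$, and so $\|\Psi\|\le2R$ on the ball. The non-constant part of $\Phi$ has norm at most $1$, so $\|D^2\Psi\|\le\Lambda/\sigma$. The Hessian of $\frac12\|\Psi\|^2$ therefore has norm at most $9/4+2R\Lambda/\sigma\le3$.

Lemma 1 now applies with $a=1/2$ and $\beta=3$. Set $w_0=sz$ and $W=sW_0D_s^{-1}$. Then $W(F(w)-y)=s\Psi(w/s)$, and the GD iterates in the two problems are related by $w_t=su_t$. Both claims follow. ∎

**Remark 1.** We have $\|W^{-1}\|_2\le\Lambda s^{p-1}$ and $\mathcal L(w_0)\le s^2$. Hence $\|F(w_t)-y\|\le\epsilon$ after $O(\log(s/\epsilon))$ iterations.

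**Remark 2.** Using the Borsuk–Ulam theorem in Step 1 shows that part (a) already holds at codimension $n+1$. The larger codimension is needed only to make the construction efficient.

## 5 Preconditioned cubic systems satisfy PL$^*$ around a random initialization

**Theorem 3 (Nearly quadratic over-parameterization suffices for cubics).** *There is an absolute constant $C$ such that, for $p=3$, Theorems 1 and 2 hold with $\lceil Cn^2\log^2(2n)\rceil$ in place of $(2n)^{C_p}$. The zero in Theorem 1 is found by GD from a Gaussian initialization, applied to the system*
$$\Phi(x,\xi)=W\big(F(Ax)+\epsilon^2\xi\big),\qquad\xi\in\mathbb R^n,$$
*where the matrices $A$ and $W$ are computed deterministically in polynomial time.*

The proof of Theorem 2 uses Theorem 1 only as a subroutine, so it suffices to prove the new version of Theorem 1. Restricting to the common kernel of the linear terms costs at most $n$ dimensions. We may thus assume that $F_i(w)=T_i(w,w,w)$ for symmetric tensors with $\sum_i\|T_i\|^2\le1$. After discarding variables and adjusting $C$, we may also assume that $m=\lceil Cn^2\log^2(2n)\rceil$. Put
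$$\delta=\epsilon^2,\qquad\eta=48n/m.$$
For a symmetric 3-tensor $S$, we write $S(v)$ for the symmetric matrix $S(v,\cdot,\cdot)$.

### 5.1 Removing dominant directions

We repeatedly shrink any direction of parameter space on which the whitened system depends too strongly.

For a matrix $A$, let $T_i^A$ be the tensor of $F_i(Ax)$, and let $\Gamma$ be the Gram matrix of $T_1^A,\dots,T_n^A$. Choose $W$ with $W(\Gamma+\delta^2I)W^T=I$, and set $S_i=\sum_jW_{ij}T^A_j$.

**Lemma 2 (Preconditioning).** *In time polynomial in $m$ and $\log(1/\delta)$, one can compute $A$ with $\|A\|_2\le1$ such that*

*(i) $\sum_i\|S_i(v)\|_F^2\le\eta\|v\|^2$ for all $v$;*

*(ii) at least $m/2$ singular values of $A$ are at least $\delta^{1/6}$.*

*Proof.* Start from $A=I$. Condition (i) asks whether a quadratic form is positive semi-definite. Symmetric Gaussian elimination either confirms it or produces a violating unit vector $v$. In the second case replace $A$ by $A(I-\frac12vv^T)$, and repeat.

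In an orthonormal basis containing $v$, the update multiplies every tensor entry involving $v$ by a factor of at most $1/2$, and leaves the other entries unchanged. The new Gram matrix therefore satisfies $\Gamma'\preceq\Gamma-\frac34\Gamma_v$, where $\Gamma_v$ is the Gram matrix of the matrices $T_i^A(v)$. By concavity of $\log\det$,
$$\log\det(\Gamma'+\delta^2I)-\log\det(\Gamma+\delta^2I)\le-\tfrac34\operatorname{tr}(W\Gamma_vW^T)=-\tfrac34\sum_i\|S_i(v)\|_F^2<-\tfrac34\eta.$$
This potential stays between $n\log\delta^2$ and $n\log2$. The number $t$ of updates is thus at most $(4n/\eta)\log(1/\delta)=(m/12)\log(1/\delta)$.

At termination $\det A=2^{-t}$, and all singular values are at most $1$. So at least half of them are at least $2^{-2t/m}\ge\delta^{1/6}$. ∎

### 5.2 A cubic with no dominant direction has no critical points near a typical point

We use three standard facts about a standard Gaussian vector $g$.

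1. The Poincaré inequality: $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
2. Concentration: if $\mathbb P(g\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/2}$.
3. The matrix Gaussian series bound [26]: for symmetric $m\times m$ matrices $X_j$,
$$\mathbb E\Big\|\sum_jg_jX_j\Big\|_2\le\Big(2\log(2m)\Big\|\sum_jX_j^2\Big\|_2\Big)^{1/2}. \tag{5}$$

**Lemma 3.** *Let $S$ be a symmetric 3-tensor on $\mathbb R^m$, $m\ge2$, with $\frac12\le\|S\|^2\le1$ and $\|S(v)\|_F^2\le\eta\|v\|^2$ for all $v$. Suppose $m\eta^2$ is below a sufficiently small absolute constant, and put*
$$\rho=\frac1{200\sqrt{\eta\log(2m)}}.$$
*Then, with probability at least $1-e^{-\rho^2/8}$, we have $\|S(x,x,\cdot)\|\ge1/3$ for all $x\in B(g,\rho/2)$.*

*Proof.* Write $S(g,g,\cdot)=b+Z$, where $b=\sum_aS(e_a,e_a,\cdot)$ and $\mathbb EZ=0$. Define the symmetric matrix $M$ by $v^TMv=\|S(v)\|_F^2$. Then $M=\sum_aS(e_a)^2\preceq\eta I$ and $\operatorname{tr}M^2\le\eta$. We need four estimates.

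First, $\langle b,v\rangle=\operatorname{tr}S(v)\le\sqrt{m\eta}\,\|v\|$, so $\|b\|^2\le m\eta$. Hence
$$\mathbb E\langle Z,b\rangle^2=2\|S(b)\|_F^2\le2m\eta^2.$$

Second, the Hermite expansion of the vector $S(Z)g$ has two parts. The linear part is $2Mg$. The cubic part has coefficient tensor $Q_{ijkl}=\sum_aS_{aij}S_{akl}$, whose squared norm is $\operatorname{tr}M^2$. Therefore
$$\mathbb E\|S(Z)g\|^2\le(4+6)\operatorname{tr}M^2\le10\eta.$$

Third, $\mathbb E\|Z\|^2=2\|S\|^2\in[1,2]$, and the gradient of $\|Z\|^2$ is $4S(Z)g$. The Poincaré inequality gives
$$\operatorname{Var}\|Z\|^2\le160\eta.$$

Fourth, let $g'$ be an independent copy of $g$. Then $Z=\mathbb E_{g'}S(g+g',g-g',\cdot)$, and the vector inside the expectation has the law of $2Hg$ with $H=S(g')$. For a unit vector $v$,
$$v^T\sum_jS(He_j)^2\,v=\|S(v)H\|_F^2\le\eta\|H\|_2^2.$$
Apply Jensen's inequality, then Eq. (5) in $g$, then Eq. (5) in $g'$:
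$$\mathbb E\|S(Z)\|_2\le2\,\mathbb E\|S(Hg)\|_2\le2\sqrt{2\eta\log(2m)}\;\mathbb E\|H\|_2\le4\eta\log(2m).$$

By the Markov and Chebyshev inequalities, the set $\mathcal A$ of points $g$ satisfying
$$\tfrac34\le\|Z\|^2\le\tfrac94,\quad|\langle Z,b\rangle|\le\tfrac18,\quad\|S(Z)g\|\le10\sqrt\eta,\quad\|S(Z)\|_2\le40\eta\log(2m)$$
has probability at least $1/2$. For $g\in\mathcal A$ and $\|u\|\le\rho$,
$$\langle Z,S(g+u,g+u,\cdot)\rangle=\|Z\|^2+\langle Z,b\rangle+2u^TS(Z)g+u^TS(Z)u\ge\tfrac34-\tfrac18-\tfrac1{10}-\tfrac1{1000}>\tfrac12.$$
Since $\|Z\|\le3/2$, we get $\|S(x,x,\cdot)\|\ge1/3$ at every $x$ within distance $\rho$ of $\mathcal A$. Concentration with $t=\rho/2$ completes the proof. ∎

### 5.3 Proof of Theorem 3

Take $A$, $W$ and $S_i$ from Lemma 2. For $C$ large, uniformly in $n$, the quantity $m\eta^2$ is as small as Lemma 3 requires, and
$$n\eta\le1,\qquad(801m)^ne^{-\rho^2/8}\le\tfrac1{16},\qquad69\sqrt n\le\rho/2\le\sqrt m/4. \tag{6}$$

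**Step 1. Initialization.** Let $b_i=\sum_aS_i(e_a,e_a,\cdot)$, and let $\Pi$ be the projector onto the orthogonal complement of $b_1,\dots,b_n$. We start GD at $(x,\xi)=(\Pi g,0)$.

If $q_a$ is an orthonormal basis of $\ker\Pi$, the tensor of $S_i(\Pi x,\Pi x,\Pi x)$ has trace vector $b_i'=-\Pi\sum_aS_i(q_a,q_a,\cdot)$. By Cauchy–Schwarz and Lemma 2(i), $\sum_i\|b_i'\|^2\le n^2\eta\le n$. Also $\sum_i\|S_i\|^2=\operatorname{tr}(W\Gamma W^T)\le n$. Thus
$$\mathbb E\|\Phi(\Pi g,0)\|^2\le6\sum_i\|S_i\|^2+9\sum_i\|b_i'\|^2\le15n.$$

Let $P$ project onto the right singular vectors of $A$ in Lemma 2(ii). Each of the following events has probability at least $15/16$:
$$\|\Phi(\Pi g,0)\|\le16\sqrt n,\quad\|g-\Pi g\|\le4\sqrt n,\quad\|g\|\le4\sqrt m,\quad\|Pg\|\ge\sqrt m/2. \tag{7}$$

**Step 2. Uniform conditioning.** For a unit vector $r\in\mathbb R^n$, put $S_r=\sum_ir_iS_i$. Then $\|S_r(v)\|_F^2\le\eta\|v\|^2$, and
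$$r^TD\Phi(x,\xi)=\big(3S_r(x,x,\cdot),\ \delta W^Tr\big),\qquad\|S_r\|^2+\|\delta W^Tr\|^2=1.$$
If $\|S_r\|^2<1/2$, the second component has norm at least $1/\sqrt2$ everywhere. Otherwise Lemma 3 applies to $S_r$. In both cases $\|r^TD\Phi\|\ge1/\sqrt2$ for all $x\in B(g,\rho/2)$, except with probability $e^{-\rho^2/8}$.

Take a $1/(400m)$-net of the unit sphere of $\mathbb R^n$ with at most $(801m)^n$ points. By Eq. (6), with probability at least $11/16$ this bound holds at every point of the net and Eq. (7) holds as well. Assume this event.

On $B(g,\rho/2)$ we have $\|x\|\le5\sqrt m$, hence $\|D\Phi\|_2\le76m$. It follows that $\sigma_{\min}(D\Phi)\ge1/\sqrt2-76/400>1/2$ there.

**Step 3. Convergence.** Consider the ball of radius $65\sqrt n$ around $(\Pi g,0)$. By Eqs. (6) and (7), its points satisfy $x\in B(g,\rho/2)$ and $\|\xi\|\le\sqrt m$. On this ball $\|\Phi\|\le126m^{3/2}$ and $\|D^2\Phi\|\le30\sqrt m$, so the Hessian of the loss has norm at most $10^4m^2$.

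Lemma 1 applies with $a=1/2$. After $O(m^2\log(n/\delta))$ iterations, GD reaches a point of the ball with $\|\Phi\|\le\delta$. Since $\|W^{-1}\|_2\le\sqrt2$, this point satisfies
$$\|F(Ax)\|\le\sqrt2\,\delta+\delta\|\xi\|\le2\delta\sqrt m,\qquad\|Ax\|\ge\delta^{1/6}\|Px\|\ge\delta^{1/6}\sqrt m/4.$$
The unit vector $z=Ax/\|Ax\|$ therefore has $\|F(z)\|\le128\sqrt\delta/m\le\epsilon$. This inequality can be checked, and if it fails we restart with a new $g$. ∎

## 6 Mild over-parameterization and even degree remain hard

**Theorem 4 (Hardness).** *Fix $\theta\in(0,1)$.*

*(a) Given $n$ cubic forms with $\|F\|\le1$ in $m\ge n+n^{1-\theta}$ unknowns, it is PPAD-hard to find a unit vector $z$ with $\|F(z)\|\le m^{-3}$.*

*(b) Under randomized reductions in the model of Section 2, it is PPAD-hard to solve $F(w)=y$ to inverse-polynomial accuracy, even for cubic forms whose singular set has codimension at least $k\ge n^{1-\theta}$ and which satisfy $\log\kappa_k=O(m\log m)$.*

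*(c) It is NP-hard to decide whether one quartic equation has a real solution, even if its top-degree part is $\sum_jw_j^4$, whose singular set has codimension $m$.*

The proof is given in Appendix B.

## 7 Concluding remarks

For polynomial systems of odd degree, the codimension argument of [19] has a worst-case counterpart. A sufficiently thin singular set guarantees that solutions exist and that a ball on which GD finds one can be located efficiently. No architecture or randomness in the system is needed. We close with the limitations of these results.

**Initialization.** Our algorithms compute either the starting point or a preconditioner. We make no claim about GD from a standard random initialization in the original coordinates. The example in the introduction shows that spurious local minima survive at maximal codimension.

**The amount of over-parameterization.** The recursion in Proposition 1 gives an exponent $C_p$ that is doubly exponential in $p$. For large degree, Theorem 1 is therefore a statement about complexity and not a practical method. We do not know whether the exponent can be made independent of $p$, or whether $O(n)$ unknowns suffice for cubics.

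**Beyond cubics.** The preconditioner of Section 5 can shrink linear factors of a system. A reducible cubic always has a linear factor, but a reducible quintic need not. An analogue of Theorem 3 in higher degree seems to require a way of shrinking non-linear factors.

## Appendix A. Finite accuracy in Proposition 1

Consider any of the tasks $(R_d)$, $(M_d)$, $(D_d)$, with inputs of norm at most $1$. We say it is solved *with tolerance $\zeta$* if the algorithm returns orthonormal bases of the subspaces, together with radial or block-radial polynomials that are within $\zeta$ of those required to have this property. We show by the same induction that this takes expected time polynomial in the input size and $\log(1/\zeta)$, with the same exponents $c_d$.

Discard surplus dimensions first, so that every space has dimension $N^{O(1)}$. Implied constants depend on $d$. The construction applies only the following operations to polynomials:

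- restriction to a subspace, and rescaling of the variables by a factor $N^{O(1)}$;
- extraction of a coefficient or a homogeneous component;
- multiplication by a monomial or by a power of $\|x_j\|^2$;
- summation of $N^{O(1)}$ terms.

Each is linear with norm $N^{O(1)}$. Run the recursive calls with tolerance $\zeta'$, after normalizing their inputs, and continue with the exactly radial approximations they return. Eq. (3) and the conclusions of Steps 1 and 3 then hold with a remainder of norm $N^{O(1)}\zeta'$.

In Step 2, minimize $\|\sum_j\lambda_ja_j\|$ over the simplex to additive accuracy $\zeta'$ by the ellipsoid method. Accept the draw if the value found is at most $\zeta'$. Every draw with $0$ in the convex hull is accepted.

Then compute $t_j\in[0,1]$ by bisection, with $|t_j^d-\lambda_j|\le\zeta'$. The map $U$ is still exactly a multiple of an isometry. If $\zeta'\le1/(2B)$, the multiple lies between $1/(2B)$ and $\sqrt B$. So Eq. (4) also holds with a remainder of norm $N^{O(1)}\zeta'$ on the image of $U$.

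Both numerical procedures take time polynomial in $N$ and $\log(1/\zeta')$. Choosing $\zeta'=\zeta/N^{O(1)}$ completes the induction. ∎

## Appendix B. Proof of Theorem 4

We reduce from Pure-Circuit, which is PPAD-complete [10]. An instance consists of nodes and gates, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to two kinds of constraint.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

We may assume that the instance is larger than any given constant.

**Proof of (a).** Give each node $v$ three unknowns $z_v,z_v',z_v''$ and the equations
$$(z_v')^3=a_v,\qquad(z_v'')^3=z_v',\qquad z_v^3=z_v''. \tag{8}$$
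If $v$ is the output of a NOR gate with inputs $u_1,u_2$, set $a_v=-z_{u_1}-z_{u_2}-1$. For the two outputs of a PURIFY gate with input $u$, set $a_v=z_u+\frac12$ and $a_v=z_u-\frac12$.

Suppose all unknowns have absolute value at most $2$, and Eq. (8) holds up to a small absolute error $8\epsilon_0$. By uniform continuity of the cube root, $z_v$ is within $0.01$ of $a_v^{1/27}$. Since $|a_v|\le5$, we get $|z_v|\le1.1$. If $|a_v|\ge0.4$, then $z_v$ has the sign of $a_v$ and $|z_v|\ge0.9$.

Decode $z_v\ge0.9$ as $1$, $z_v\le-0.9$ as $0$, and anything else as $\bot$. At a NOR gate, two inputs equal to $0$ give $a_v\ge0.8$, and an input equal to $1$ gives $a_v\le-0.8$. At a PURIFY gate, one of $z_u\pm\frac12$ always has absolute value at least $\frac12$. If $|z_u|\ge0.9$, both have the sign of $z_u$ and absolute value at least $0.4$. So the decoded assignment solves the instance.

Homogenize Eq. (8) with one more unknown $t$. This gives $q$ cubic forms in $q+1$ unknowns, where $q$ is three times the number of nodes. Each has the shape $z^3-t^2\ell$, where $\ell$ is a linear form whose coefficients have absolute sum at most $3$.

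Take a vector of sup norm $1$ at which all these forms are at most $\epsilon_0$ in absolute value. Either $|t|=1$, or some other coordinate has absolute value $1$ and then $1\le3t^2+\epsilon_0$. In both cases $|t|\ge1/2$. Dividing by $t$ gives a point of the kind decoded above.

Now take $c=q^{\lceil1/\theta\rceil}$ copies of this system on disjoint unknowns, as in [13]. Then $n=cq$, $m=n+c$ and $c\ge n^{1-\theta}$. Divide all forms by $4m$ to obtain a system $H$ with $\|H\|\le1$.

A unit vector has sup norm at least $m^{-1/2}$ in one of the copies. If $\|H(z)\|\le m^{-3}$, rescaling that copy to sup norm $1$ leaves residuals of at most $4m\cdot m^{-3}\cdot m^{3/2}\le\epsilon_0$. This solves the instance.

**Proof of (b).** Keep $H,m,n,c$ from part (a). Let $v=(w,\tau)\in\mathbb R^{m+1}$, and consider the $n+2$ equations
$$G(v):=\big(H(w),\ \tau^3,\ \tau\|v\|^2\big)+P(v)=(0,1,2).$$
Here $P_i(v)=m^{-7}\sum_{a,b,l}g_{iabl}v_av_bv_l$, with independent standard Gaussian coefficients. Put $\epsilon=m^{-4}$. By Markov's inequality, $\|P\|\le\epsilon$ with probability $1-O(m^{-2})$. We work on this event.

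Suppose $v$ solves the system to accuracy $\epsilon$. The last equation forces $\|v\|\ge1$. The unit vector $(\hat w,\hat\tau)=v/\|v\|$ then satisfies $\|H(\hat w)\|\le2\epsilon$ and $|\hat\tau-2\hat\tau^3|\le6\epsilon$. The second inequality implies $\hat\tau^2\le3/4$, so $\|\hat w\|\ge1/2$. Hence $\|H(\hat w/\|\hat w\|)\|\le16\epsilon\le m^{-3}$, and part (a) applies.

It remains to check the conditioning. Let $k=c-2$, which is at least $(n+2)^{1-\theta}$ for large instances. Fix a $k$-dimensional subspace $E$. For unit vectors $z\in E$ and $r\in\mathbb R^{n+2}$, the vector $r^TDG(z)\in\mathbb R^{m+1}$ is Gaussian with covariance $m^{-14}(3I+6zz^T)$. It has norm at most $2s$ with probability at most $(2sm^7)^{m+1}$.

On our event this vector is $O(m)$-Lipschitz in $(z,r)$. For $0<s\le1$, the pairs $(z,r)$ therefore have a suitable net of size $(O(m)/s)^{k+n+2}=(O(m)/s)^m$. A union bound gives
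$$\mathbb P\big(\|P\|\le\epsilon,\ \sigma(E)\le s\big)\le m^{O(m)}s.$$

Now average over a random $E$. Letting $s\to0$ shows that, almost surely on our event, almost every $E$ meets the singular set only at the origin. So the codimension is at least $k$. Taking $s=m^{-C'm}$ with $C'$ large and applying Markov's inequality gives $\log\kappa_k=O(m\log m)$ with probability at least $0.9$.

**Proof of (c).** Given integers $a_1,\dots,a_m$, the equation
$$\sum_j(w_j^2-1)^2+\Big(\sum_ja_jw_j\Big)^2=0$$
has a real solution exactly when $\sum_ja_jw_j=0$ for some $w\in\{-1,1\}^m$. This is the NP-complete Partition problem. ∎
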